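\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{When Does Price Recovery Cause Gradual Liquidation?\\
Optimal Execution with Nonlinear Mean Reversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a geometric Ornstein--Uhlenbeck price with linear market impact, Kato
showed that a large position is best sold gradually between an initial and a
terminal block. We ask whether this is due to mean reversion or to the
linearity of the drift. We keep a risk-neutral seller, static strategies and
constant volatility, and allow any smooth drift of the log-price whose slope
lies between two negative constants. If the drift is concave, the optimal
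strategy is unique and has a bounded speed apart from possible blocks at the
two ends. When the holdings are proportional to the horizon, a constant speed
is then optimal up to a bounded loss. Without concavity, gradual liquidation
can be far from optimal. Using stationary log-prices with large variance, we
approximate transient impact with any continuous nonincreasing decay kernel on
a finite horizon. In some of these markets, periodic block sales earn almost
$e$ times as much in the long run as the best constant speed. For every drift
in our class, long-run proceeds are at most the area under a stationary demand
curve, and our examples come arbitrarily close to this bound.
\end{abstract}

\section{Introduction}

Why should a risk-neutral trader facing linear market impact (MI) sell slowly?
Kato~\cite{KatoOU} gave an answer within the diffusion framework of
\cite{Kato}. When the log-price is an Ornstein--Uhlenbeck (OU) process, the
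price recovers after each sale, and the optimal static strategy for a large
position consists of an initial block, gradual selling and a terminal block.
The same shape occurs in the limit order book (LOB) models of Obizhaeva and
Wang~\cite{OW} and Alfonsi et al.~\cite{AFS}. Kato concluded that price
recovery is a cause of gradual liquidation and may be regarded as transient MI.

Later studies treat nonlinear recovery and random recovery separately. Predoiu
et al.~\cite{PSS} allow a nonlinear resilience function and find an optimal
strategy with at most three blocks and constant speeds between them. Becherer
et al.~\cite{BBF1} treat nonlinear resilience with multiplicative MI. In both
papers, the variable that recovers contains no noise. In Becherer et
al.~\cite{BBF2} it does contain noise, and the adaptive problem is solved on an
infinite horizon, but the recovery is linear.

Another line of work prescribes a decay kernel for MI from the outset.
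Gatheral et al.~\cite{GSS} show for additive MI that the optimal strategy
depends strongly on this kernel and can consist of equally spaced blocks. When
the price is a nonlinear function of the accumulated impact, Abi Jaber et
al.~\cite{ABDNT} prove uniqueness under a monotonicity condition, which they
verify for exponential kernels and suitable impact functions. Lee~\cite{Lee}
characterizes the kernels for which costs are nonnegative under every monotone
impact function.

We ask whether Kato's conclusion holds for a general mean-reverting diffusion.
As far as we know, this question has not been studied. If the recovery is both
nonlinear and random, the effect of a sale can no longer be separated from the
noise. The state of the static problem is then the whole distribution of the
price, and the decay of MI depends on the strategy. Thus the reduction to one
ordinary differential equation, on which \cite{BBF1,KatoOU,PSS} rest, is not
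available.

We consider static sell-only strategies, constant volatility, and smooth drifts
with slope between two negative constants. The answer depends on the curvature
of the drift.
\begin{itemize}
\item For every concave drift and every positive volatility, the optimal
strategy is unique, has no intermediate block and has bounded intermediate
speed (Theorem~\ref{th1}). For holdings proportional to the horizon, we find
the value up to a bounded error, and a constant speed achieves it
(Theorem~\ref{th2}).
\item For every drift in the class, the long-run proceeds lie between the
largest rectangle under a stationary demand curve and the area under that curve
(Theorem~\ref{th3}).
\item With a stationary initial law and large variance, these diffusions
approximate arbitrary nonincreasing decay kernels (Theorem~\ref{th4}). As a
result, the area bound is approached, constant speeds can lose a factor close
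to $e$, and the optimal strategy can be arbitrarily close to any prescribed
number $N+1\ge2$ of equal blocks (Theorem~\ref{th5}).
\end{itemize}

The positive results combine Pr\'ekopa's theorem \cite{Prekopa} with the
path-switching argument of Karlin and McGregor~\cite{KM}. The former shows that
the market is dominated, around any strategy, by a model with a decay kernel.
Together they show that this kernel obeys a maximum principle. The negative
results come from time reversal under the measure weighted by the price.

Section~\ref{sec_model} sets up the problem, Section~\ref{sec_main} states the
results, and Section~\ref{sec_conc} discusses what remains open. All proofs are
in the appendix.

\section{The Model}\label{sec_model}

Let $(B_t)_t$ be a Brownian motion on a filtered space
$(\Omega,\mathcal F,(\mathcal F_t)_t,P)$. We always assume the following
condition of price recovery on the drift $b$ and the volatility $\sigma$.

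\medskip\noindent
[R] \ $\sigma>0$ is constant, $b\in C^3(\mathbb R)$, $b''$ and $b'''$ are
bounded, and $\kappa:=-b'$ satisfies $\beta\le\kappa\le\bar\beta$ for some
constants $0<\beta\le\bar\beta$.

\medskip\noindent
The next condition is assumed only where stated.

\medskip\noindent
[C] \ $b$ is concave; that is, $\kappa$ is nondecreasing.

\medskip\noindent
Under [C], a disturbance fades at least as fast at high prices as at low
prices. The OU drift $b(x)=\beta(F-x)$ satisfies both conditions.

A static strategy is a finite nonnegative measure $\theta$ on $[0,T]$. We write
$\theta_t=\theta([0,t])$ for the number of shares sold by time $t$, and
$\theta_{0-}=0$. Let $\mathcal A_T(\varphi)$ be the set of strategies with
$\theta_T\le\varphi$. We choose the unit of shares so that the coefficient of
linear MI is $1$. The log-price solves
\begin{equation}\label{sde}
X_t=\xi+\int_0^t b(X_s)\,ds+\sigma B_t-\theta_t .
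\end{equation}
Put $D=\sigma^2/2$. Under a constant selling speed $r$, the stationary law of
$X$ and the stationary expected price are
\begin{equation}\label{demand}
\pi_r(dx)\propto\exp\Big(\frac1D\int_0^x(b(y)-r)\,dy\Big)dx,\qquad
p(r)=\int e^x\,\pi_r(dx).
\end{equation}
We call $p$ the \emph{stationary demand curve}. It is smooth because $\pi_r$
has Gaussian tails. The initial log-price $\xi$ is $\mathcal F_0$-measurable,
and either it is constant or it has law $\pi_r$ for some $r\ge0$.

The process $Z_t=X_t+\theta_t$ is continuous. We set
\[
m_t=\E[e^{X_t}],\qquad M_t=\E[e^{Z_t}]=e^{\theta_t}m_t,\qquad
c(dt)=M_t\,d(1-e^{-\theta_t}).
\]
The measure $c$ is the expected cash flow. The expected proceeds and the value
function are
\begin{equation}\label{value}
J(\theta)=c([0,T]),\qquad
V_T(\varphi)=\sup_{\theta\in\mathcal A_T(\varphi)}J(\theta).
\end{equation}

\begin{rem}
If $\theta(dt)=\zeta_t\,dt$, then $J(\theta)=\E\int_0^T\zeta_te^{X_t}dt$, which
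is the objective in \cite{KatoOU}. A block of size $a$ at time $t$ earns
$(1-e^{-a})\E[e^{X_{t-}}]$, the limit of the proceeds of ever faster sales.
Allowing blocks does not change the value, and it ensures that an optimal
strategy exists (Lemma~\ref{lem_basic}).
\end{rem}

\section{Main Results}\label{sec_main}

For a given strategy $\theta$ and $0\le s\le t\le T$, define
\begin{gather*}
K_{s,t}=\exp\Big(-\int_s^t\kappa(X_v)\,dv\Big),\qquad
G(t,s)=\frac{\E[e^{X_t}K_{s,t}]}{m_t},\\
\Gamma_s=m_s-\int_{(s,T]}G(t,s)\,c(dt).
\end{gather*}
Here $G(t,s)$ is the relative fall of the expected price at time $t$ per extra
share sold at time $s$, and $\Gamma_s$ is the marginal revenue of that share.
Both depend on $\theta$.

\subsection{The case of concave drift}

\begin{theorem}\label{th1}
Assume {\rm[R]} and {\rm[C]}, and let $T,\varphi>0$.
\begin{itemize}
\item[\rm(i)] There is exactly one optimal strategy $\theta^*$. It is the only
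$\theta\in\mathcal A_T(\varphi)$ such that
\begin{equation}\label{foc}
\theta_T=\varphi\quad\text{and}\quad
\Gamma_s=\max_{[0,T]}\Gamma\ \text{ for $\theta$-almost every }s .
\end{equation}
\item[\rm(ii)] There are $a_0,a_T\ge0$ and a bounded function $\zeta^*\ge0$
such that
\[
\theta^*(dt)=a_0\,\delta_0(dt)+\zeta^*_t\,dt+a_T\,\delta_T(dt).
\]
\end{itemize}
\end{theorem}

There is no restriction on the size of the holdings or on the initial price, so
some of the three terms may vanish. This already happens in the OU case
\cite[Theorem 2]{KatoOU}. The next theorem gives a regime in which the gradual
term carries almost all of the sales.

\begin{theorem}\label{th2}
Assume {\rm[R]} and {\rm[C]}. The function $r\mapsto rp(r)$ has a unique
maximizer $\rho^*$ on $[0,\infty)$. Let $\rho>0$ and $r=\min\{\rho,\rho^*\}$.
Then
\[
V_T(\rho T)=T\,r\,p(r)+O(1),\qquad T\to\infty,
\]
and selling at the constant speed $r$ achieves this value up to $O(1)$. If
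$\rho\le\rho^*$, the optimal strategy for $V_T(\rho T)$ satisfies
$\sup_{t\le T}|\theta^*_t-\rho t|=o(T)$.
\end{theorem}

In the OU case, $p(r)=\exp(F+\sigma^2/(4\beta)-r/\beta)$ and $\rho^*=\beta$.

\subsection{The general case}

\begin{theorem}\label{th3}
Assume {\rm[R]} and let $\rho>0$. There is a constant $C$ such that, for all
$T>0$,
\[
T\max_{0\le r\le\rho}rp(r)-C\ \le\ V_T(\rho T)\ \le\
T\int_0^\rho p(r)\,dr+C .
\]
\end{theorem}

Per unit time, the lower bound is the revenue of a monopolist who faces the
demand curve $p$ and charges a single price. The upper bound is the revenue
under perfect price discrimination. By Theorem~\ref{th2}, a concave drift
confines the trader to the lower bound.

To see what other drifts permit, we determine which decay kernels can be
produced by mean reversion. Let $\mathcal H$ be the set of functions
$H(t)=\exp(-\int_0^th(v)\,dv)$, where $h:[0,\infty)\to(0,\infty)$ is smooth and
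is constant near $0$ and near $\infty$. Every continuous nonincreasing
$H:[0,\infty)\to[0,1]$ with $H(0)=1$ is a locally uniform limit of members of
$\mathcal H$.

\begin{theorem}\label{th4}
Let $H\in\mathcal H$. There are models $(b_n,\sigma_n)$, $n\ge1$, which satisfy
{\rm[R]} with $\beta=\min h$ and $\bar\beta=\max h$, have $\sigma_n^2=2n$ and
$p(0)=1$, and have the following property. If $\xi$ has the stationary law
$\pi_0$ of the $n$th model, then for each $A>0$,
\[
\sup\Big|\log\E[e^{X_t}]+\int_{[0,t]}H(t-s)\,\theta(ds)\Big|
\longrightarrow0,\qquad n\to\infty .
\]
The supremum is over all $t\ge0$ and all strategies that sell at most $A$
shares in each closed interval of length $1$.
\end{theorem}

\subsection{Price recovery without gradual liquidation}

We now take $H$ close to the indicator function of $[0,1)$.

\begin{theorem}\label{th5}
Let $\varepsilon\in(0,1/2)$.
\begin{itemize}
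\item[\rm(i)] There is a model satisfying {\rm[R]} such that
$\sup_{r\ge0}rp(r)\le e^{-1}+\varepsilon$ and, for every $\rho>0$,
\[
1-e^{-\rho}-\varepsilon\ \le\ \liminf_{T\to\infty}\frac{V_T(\rho T)}T\ \le\
\int_0^\rho p(r)\,dr\ \le\ 1-e^{-\rho}+\varepsilon .
\]
The lower bound is achieved by equal block sales at integer times.
\item[\rm(ii)] For every integer $N\ge1$ and every $\varphi>0$, there is a
model satisfying {\rm[R]} in which, when $\xi$ has law $\pi_0$, every optimal
strategy $\theta$ for $V_N(\varphi)$ satisfies
\[
\Big|\theta_t-\frac{j+1}{N+1}\,\varphi\Big|\le\varepsilon,\qquad
t\in[j+\varepsilon,j+1-\varepsilon],\quad j=0,\dots,N-1 .
\]
\end{itemize}
\end{theorem}

\begin{rem}
The gain in (i) needs both nonlinearity and noise. Theorem~\ref{th2} excludes
it for a linear drift. If $\sigma=0$, the demand curve is
$p(r)=\exp(b^{-1}(r))$, and formula \eqref{cash} below gives
$J(\theta)\le e^\xi+T\sup_{r\ge0}rp(r)$. So without noise no strategy beats the
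best constant speed in the long run.
\end{rem}

\begin{rem}
In the models of Theorems~\ref{th4} and~\ref{th5}, the log-price has a large
variance and the expected price is determined by rare paths. These models show
what cannot be deduced from mean reversion alone. We do not propose them as
descriptions of an actual market.
\end{rem}

\section{Concluding Remarks}\label{sec_conc}

For static strategies, the conclusion of \cite{KatoOU} extends from the OU
drift to all concave drifts satisfying [R], at every positive volatility. It
does not extend to all mean-reverting drifts. Price recovery can imitate
general decay kernels, including those that reward repeated blocks.

We have not shown that concavity is necessary in an individual model. Nor have
we determined when $\zeta^*$ is positive throughout $(0,T)$. It would also be
of interest to know how much repeated blocks can gain when the variance of the
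log-price is small, and whether the factor $e$ can be exceeded.

\appendix
\section{Appendix}

\subsection{Basic properties of the model}

This subsection uses only [R]. By Gronwall's inequality, all exponential
moments of $\sup_{t\le T}|Z_t|$ are bounded uniformly over
$\mathcal A_T(\varphi)$. This justifies differentiation under expectations and
the removal of martingale terms below.

Let $g(x)=e^x(D+b(x))$ and $\bar g=\sup g\in(0,\infty)$. It\^o's formula gives
$\dot M_t=e^{\theta_t}\E[g(X_t)]$ almost everywhere. Integrating by parts, we
obtain
\begin{equation}\label{cash}
c([0,t])+m_t=\E[e^\xi]+\int_0^t\E[g(X_s)]\,ds\le\E[e^\xi]+t\bar g .
\end{equation}
Let $\tilde X$ solve \eqref{sde} with data $(\tilde\xi,\tilde\theta)$ and the
same $B$. The difference $\tilde X-X$ solves a linear equation, so
\begin{equation}\label{diff}
\tilde X_t-X_t=\tilde K_{0,t}(\tilde\xi-\xi)
-\int_{[0,t]}\tilde K_{s,t}\,(\tilde\theta-\theta)(ds),\qquad
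\tilde K_{s,t}=e^{-\int_s^t\tilde\kappa_v\,dv},
\end{equation}
where $\tilde\kappa_v\in[\beta,\bar\beta]$ is the average of $\kappa$ over the
segment from $X_v$ to $\tilde X_v$. Also, for every real $r$, integration by
parts in \eqref{demand} gives
\begin{equation}\label{var}
\beta\int(x-b^{-1}(r))^2\,\pi_r(dx)\le
\int(x-b^{-1}(r))(r-b(x))\,\pi_r(dx)=D .
\end{equation}

For $s\le t$, define
\[
Q_{s,t}(y)=\E[e^{X_t}K_{s,t}\mid X_s=y],\qquad
\psi_s=e^{X_T}K_{s,T}-\int_s^Tg'(X_t)K_{s,t}\,dt ,
\]
where conditioning means that \eqref{sde} is started from $X_s=y$. The process
$t\mapsto e^{Z_t}K_{s,t}$ has drift $e^{\theta_t}g'(X_t)K_{s,t}$. Multiplying
by $e^{-\theta_t}$ and integrating by parts, we find
\begin{equation}\label{Psi}
\E[\psi_s\mid\mathcal F_s]=\Psi_s(X_s),\qquad
\Psi_s(y):=e^y-\int_{(s,T]}\frac{Q_{s,t}(y)}{m_t}\,c(dt).
\end{equation}
In particular $\Gamma_s=\E[\psi_s]$. Since
\begin{equation}\label{dpsi}
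\frac{d\psi_s}{ds}=g'(X_s)+\kappa(X_s)\psi_s\quad\text{a.e.},
\end{equation}
the function $\Gamma$ is Lipschitz.

\begin{lemma}\label{lem_basic}
An optimal strategy exists, and every optimal strategy satisfies \eqref{foc}.
The supremum in \eqref{value} is unchanged if $\theta$ is required to have a
bounded density.
\end{lemma}

\begin{proof}
Suppose that $\theta^n,\theta\in\mathcal A_T(\varphi)$ and that
$\theta^n_t\to\theta_t$ for almost every $t$ and for $t=T$. Then $Z^n\to Z$
uniformly by Gronwall's inequality, and $J(\theta^n)\to J(\theta)$ by
\eqref{cash}. Helly's selection theorem now gives existence. Every strategy is
such a limit of strategies with bounded densities, which gives the last
assertion.

By \eqref{cash} and \eqref{diff}, the derivative of $J$ at $\theta$ in the
direction $\tilde\theta-\theta$ is
$\int\E[\psi_s]\,(\tilde\theta-\theta)(ds)$. An optimal $\theta$ therefore
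maximizes $\tilde\theta\mapsto\int\Gamma\,d\tilde\theta$ on
$\mathcal A_T(\varphi)$. Since $\max\Gamma\ge\Gamma_T=m_T>0$, this is
\eqref{foc}.
\end{proof}

\begin{lemma}\label{lem_forget}
A change of the initial law changes $J(\theta)$ by an amount that is bounded
uniformly in $T$ and $\theta$. Under a constant speed $r\ge0$ we have
$m_t\to p(r)$ as $t\to\infty$, for each initial law. Moreover,
$p(r)\le p(r')e^{-(r-r')/\bar\beta}$ for $r\ge r'\ge0$.
\end{lemma}

\begin{proof}
For constant initial values $x,x'$ and a common strategy, \eqref{diff} gives
\begin{equation}\label{forget}
m_t^x-m_t^{x'}\le|x-x'|\,e^{-\beta t}\,m^x_t ,
\end{equation}
and the same holds for $M$. By \eqref{cash},
\[
J^x(\theta)-J^{x'}(\theta)\le|x-x'|\int e^{-\beta t}c^x(dt)
\le|x-x'|\,(e^x+\bar g/\beta).
\]
Integrating over $x$ and $x'$ proves the first assertion. Likewise,
\eqref{forget} and \eqref{cash} show that the initial law changes $m_t$ by
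$O((1+t)e^{-\beta t})$. Comparison with the initial law $\pi_r$ proves the
second assertion. Finally, by \eqref{diff}, raising the speed from $r'$ to $r$
lowers $X_t$ by at least $(r-r')(1-e^{-\bar\beta t})/\bar\beta$. Letting
$t\to\infty$ proves the third.
\end{proof}

\subsection{Consequences of concavity}

Throughout this subsection we assume [R] and [C]. We use Pr\'ekopa's theorem
\cite{Prekopa}: if $f(x,y)$ is log-concave on $\mathbb R^j\times\mathbb R^l$,
then $\int f(x,y)\,dy$ is log-concave in $x$. We also use Chebyshev's
inequality: two nondecreasing functions of one real random variable have
nonnegative covariance.

\begin{lemma}\label{lem_logc}
For $t>0$, the function $y\mapsto P(X_t>y)$ is positive and log-concave. If
$\tilde\theta$ is another strategy, with expected price $\tilde m$ for the same
initial law, then
\begin{equation}\label{tangent}
\log\tilde m_t\le\log m_t-\int_{[0,t]}G(t,s)\,(\tilde\theta-\theta)(ds).
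\end{equation}
\end{lemma}

\begin{proof}
Write $w=\xi+\sigma B-\theta$. Then $A=X-w$ solves $\dot A=b(A+w)$ with
$A_0=0$. By [C], a convex combination of two solutions is a subsolution for the
corresponding combination of inputs. Hence $X_t$ is a concave function of the
path $w$. It is also Lipschitz in $w$ for the supremum norm.

Use the strategy $\theta+a(\tilde\theta-\theta)$, $a\in[0,1]$, and replace $B$
by a piecewise linear interpolation. Then $X_t$ is jointly concave in $a$,
$\xi$ and a finite Gaussian vector. The variable $\xi$ is constant or has a
log-concave density. By Pr\'ekopa's theorem, $\E[e^{X_t}]$ is log-concave in
$a$ and $P(X_t>y)$ is log-concave in $y$. Both properties persist as the mesh
tends to $0$. For the second, note that for $t>0$ the law of the true $X_t$ is
equivalent to Lebesgue measure by Girsanov's theorem; this also gives
positivity. By \eqref{diff}, inequality \eqref{tangent} says that the concave
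function $a\mapsto\log\E[e^{X_t}]$ lies below its tangent at $0$.
\end{proof}

\begin{lemma}\label{lem_kernel}
For every strategy, $G$ is positive and Lipschitz on $\{0\le s\le t\le T\}$,
$G(t,t)=1$, and $\beta\le\partial_s\log G(t,s)\le\bar\beta$ for almost every
$s$. Moreover, for $t\le t'$,
\begin{equation}\label{ratio}
s\longmapsto\frac{G(t',s)}{G(t,s)}\quad
\text{is nonincreasing on $[0,t]$ and is at most }1 .
\end{equation}
\end{lemma}

\begin{proof}
We have $G(t,s)=\E[e^{Z_t}K_{s,t}]/M_t$. By It\^o's formula this is Lipschitz
in $t$, uniformly in $s$. Differentiating $K_{s,t}$ gives
\begin{equation}\label{dG}
\partial_s\log G(t,s)=
\frac{\E[\kappa(X_s)Q_{s,t}(X_s)]}{\E[Q_{s,t}(X_s)]}\quad\text{a.e.}
\end{equation}
It remains to prove \eqref{ratio}.

\emph{Step 1.} Start \eqref{sde} from $X_t=y$. By \eqref{diff}, the path $X$ is
nondecreasing in $y$, while $X_{t'}-y$ is nonincreasing in $y$. By [C],
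$K_{t,t'}$ is nonincreasing in $y$. Therefore
\begin{equation}\label{mono}
f(y):=e^{-y}Q_{t,t'}(y)\quad\text{is nonincreasing.}
\end{equation}

\emph{Step 2.} We show that $Q_{s,t'}/Q_{s,t}$ is nonincreasing for
$s\le t\le t'$, by switching paths as in \cite{KM}. Let $X^1,X^2$ be
independent solutions started from $y_1<y_2$ at time $s$, and put
$W^i=e^{X^i_t}K^i_{s,t}$. By the Markov property,
\[
Q_{s,t'}(y_1)Q_{s,t}(y_2)-Q_{s,t'}(y_2)Q_{s,t}(y_1)
=\E\big[W^1W^2\big(f(X^1_t)-f(X^2_t)\big)\big].
\]
The difference $X^1-X^2$ is continuous. Exchanging the paths after their first
meeting preserves their joint law and the product $W^1W^2$. If they meet by
time $t$, it reverses the sign of the last factor, so this event contributes
$0$. On its complement $X^1_t<X^2_t$, and the integrand is nonnegative by
\eqref{mono}.

\emph{Step 3.} Let $\nu$ be a measure and $\ell\ge0$ a nondecreasing function.
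By Step 2 and Chebyshev's inequality, the quotient
\begin{equation}\label{quot}
\int\ell\,Q_{s,t}\,d\nu\Big/\int Q_{s,t}\,d\nu
\end{equation}
is nonincreasing in $t\ge s$, provided the integrals are finite. First take
$\ell=\kappa$ and let $\nu$ be the law of $X_s$. By \eqref{dG}, this gives the
monotonicity in \eqref{ratio}.

Next let $s>0$ and $S(y)=P(X_s>y)$. Take $\nu(dy)=S(y)\,dy$ and $\ell=-S'/S$,
which is nondecreasing by Lemma~\ref{lem_logc}. The numerator of \eqref{quot}
is $\E[Q_{s,t}(X_s)]$. By \eqref{diff}, $Q_{s,t}$ is the derivative of
$y\mapsto\E[e^{X_t}\mid X_s=y]$, and this function tends to $0$ at $-\infty$.
So the denominator is $m_t$ by Fubini's theorem. Thus \eqref{quot} equals
$G(t,s)$, and $G(t',s)\le G(t,s)$. The case $s=0$ follows by continuity.
\end{proof}

We will use the following form of Abel's inequality, which follows by
integration by parts. Let $a\ge0$, let $A$ be Lipschitz with $A(0)=0$ and
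$A\ge-a$ on $[0,w]$, and let $f\ge0$ be continuous and nonincreasing. Then
\begin{equation}\label{abel}
\int_0^wf\,dA\ \ge\ f(w)\big(A(w)+a\big)-af(0)\ \ge\ -af(0).
\end{equation}

The next lemma is a maximum principle. It is a version of the preservation of
nonnegativity studied in \cite{AAS}. Conditions like \eqref{ratio} are used for
discrete kernels in \cite{FL}.

\begin{lemma}\label{lem_mp}
Let $k$ be a positive Lipschitz function on $\{0\le v\le u\le U\}$ with
property \eqref{ratio}. For a bounded measurable $\omega$, put
\[
I_\omega(u,w)=\int_0^wk(u,v)\omega(v)\,dv,\qquad (k\omega)(u)=I_\omega(u,u).
\]
If $a\ge0$ and $k\omega\ge-a$ on $[0,U]$, then $I_\omega(u,w)\ge-a$ whenever
$0\le w\le u\le U$.
\end{lemma}

\begin{proof}
Let $u_j=jU/n$ and $\epsilon=\mathrm{Lip}(k)\|\omega\|_{L^1}U/n$. We show by
induction on $j$ that $I_\omega(u,w)\ge-a-\epsilon$ for $w\le u\le u_j$. This
is trivial for $j=0$. Let $u\in(u_j,u_{j+1}]$. If $w\ge u_j$, then
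$I_\omega(u,w)\ge I_\omega(w,w)-\epsilon\ge-a-\epsilon$. If $w<u_j$, apply
\eqref{abel} with $A=I_\omega(u_j,\cdot)$ and
$f=k(u,\cdot)/k(u_j,\cdot)\le1$. This completes the induction. Now let
$n\to\infty$.
\end{proof}

Let $\theta$ and $\tilde\theta$ be any two strategies on $[0,T]$, and let $G$,
$\Gamma$ and $M$ belong to $\theta$. We remove the blocks by graph completion
(cf.\ \cite{BR}). Fill the jumps of the curve $(t,\theta_t,\tilde\theta_t)$
with straight segments, starting at the origin, and use the sum of the three
coordinates as parameter. This gives nondecreasing Lipschitz functions
$(\tau,q,\tilde q)$ on an interval $[0,U]$. The images of $dq$ and $d\tilde q$
under $\tau$ are $\theta$ and $\tilde\theta$. Put
\[
k(u,v)=G(\tau(u),\tau(v)),\quad \mu(u)=M_{\tau(u)}e^{-q(u)},\quad
\eta=\tilde q{\,}'-q',\quad Y=k\eta .
\]
By Lemma~\ref{lem_kernel}, the kernel $k$ satisfies the hypotheses of
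Lemma~\ref{lem_mp}. We have
\begin{equation}\label{param}
J(\theta)=\int_0^U\mu q'\,du,\qquad
\Gamma_{\tau(v)}=\mu(v)-\int_v^Uk(u,v)\mu(u)q'(u)\,du .
\end{equation}
For the second identity, note that $k(u,v)=1$ and $\mu q'=-\mu'$ on the
interval where $\tau(u)=\tau(v)$.

\begin{proposition}\label{prop}
There is a bounded measurable $\chi$ with $k\chi=1-e^{-Y}$, and
\begin{align}
\chi&\ge e^{-Y}\eta\quad\text{a.e.},\label{p1}\\
J(\tilde\theta)&\le J(\theta)+\int_0^U\Gamma_{\tau(v)}\chi(v)\,dv,\label{p2}\\
\int_0^U\chi\,dv&\le\tilde\theta_T-\theta_T
-\beta\int_0^U(e^{-Y}-1+Y)\,d\tau.\label{p3}
\end{align}
\end{proposition}

Inequality \eqref{p1} is an analogue of the convexity inequality for completely
positive convolution kernels; see \cite{CN,Zacher}, and \cite{Lee} for its use
in models of MI.

\begin{proof}
Since $k(u,u)=1$ and $Y(0)=0$, the equation for $\chi$ is equivalent to
\[
\chi(u)+\int_0^u\partial_uk(u,v)\chi(v)\,dv=e^{-Y(u)}Y'(u)\quad\text{a.e.}
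\]
This Volterra equation has a bounded kernel and a bounded right-hand side, so
it has a bounded solution.

Let $u\in(0,U)$ be a Lebesgue point of $\eta$ and $\chi$. The tangent of the
concave function $1-e^{-y}$ at $Y(u)$ has the form $a+e^{-Y(u)}y$ with $a\ge0$.
Hence $\omega=e^{-Y(u)}\eta-\chi$ satisfies $k\omega\ge-a$, with equality at
$u$. By Lemma~\ref{lem_mp},
\[
\int_w^uk(u,v)\omega(v)\,dv=-a-I_\omega(u,w)\le0,\qquad w<u .
\]
Dividing by $u-w$ and letting $w\uparrow u$ gives \eqref{p1}.

By \eqref{tangent},
$\log\tilde M_t-\log M_t\le\int_{[0,t]}(1-G(t,s))\,(\tilde\theta-\theta)(ds)$.
The integrand vanishes at $s=t$, so for $t=\tau(u)$ the right-hand side equals
$\tilde q(u)-q(u)-Y(u)$. Thus $\tilde M_\tau e^{-\tilde q}\le\mu e^{-Y}$. Using
$\tilde q{\,}'\ge0$ and then \eqref{p1}, we obtain
\[
J(\tilde\theta)\le\int_0^U\mu e^{-Y}(q'+\eta)\,du
\le\int_0^U\mu\big((1-k\chi)\,q'+\chi\big)\,du .
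\]
By \eqref{param} and Fubini's theorem, this is \eqref{p2}.

Finally, let $\omega=\eta-\chi$. Then $k\omega=e^{-Y}-1+Y\ge0$, so
$I_\omega\ge0$ by Lemma~\ref{lem_mp}. Inequality \eqref{abel} with $a=0$,
$A=I_\omega(w,\cdot)$ and $f=k(U,\cdot)/k(w,\cdot)$ gives
$I_\omega(U,w)\ge k(U,w)\,(k\omega)(w)$. Hence, by Lemma~\ref{lem_kernel},
\[
\int_0^U\omega\,dw
=I_\omega(U,U)+\int_0^U\frac{I_\omega(U,w)}{k(U,w)}\,d_w\log k(U,w)
\ge\beta\int_0^Uk\omega\,d\tau .
\]
Since $\int_0^U\eta\,dw=\tilde\theta_T-\theta_T$, this is \eqref{p3}.
\end{proof}

\subsection{Proofs of the theorems}

\subsubsection{Proof of Theorem \ref{th1}}

(i) By Lemma~\ref{lem_basic}, it suffices to show that any $\theta$ satisfying
\eqref{foc} is the unique maximizer of $J$. Let $\lambda=\max\Gamma>0$ and
$\tilde\theta\in\mathcal A_T(\varphi)$. On the set where
$\Gamma_{\tau(v)}<\lambda$, we have $q'=0$ almost everywhere, and so $\chi\ge0$
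by \eqref{p1}. Thus $\int\Gamma_\tau\chi\,dv\le\lambda\int\chi\,dv$. By
\eqref{p2} and \eqref{p3},
\[
J(\theta)-J(\tilde\theta)\ge\lambda(\varphi-\tilde\theta_T)
+\lambda\beta\int_0^U(e^{-Y}-1+Y)\,d\tau\ge0 .
\]
So $\theta$ is optimal. If $\tilde\theta$ is also optimal, then
$\tilde\theta_T=\varphi$ and
$\int_{[0,t]}G(t,s)\,(\tilde\theta-\theta)(ds)=0$ for almost every $t$.
Integration by parts gives
$\tilde\theta_t-\theta_t=\int_0^t\partial_sG(t,s)(\tilde\theta_s-\theta_s)\,ds$
for such $t$. By Gronwall's inequality and right continuity,
$\tilde\theta=\theta$.

\medskip
(ii) Write $\theta=\theta^*$, and let $\Sigma$ be the intersection of its
support with $(0,T)$. By continuity, $\Gamma=\lambda$ on $\Sigma$. For
$(s,z)\in[0,T]\times[0,\varphi]$, define
\[
\gamma(s,z)=\E[g'(Z_s-z)+\kappa(Z_s-z)\psi_s].
\]
The functions $\gamma$ and $\partial_z\gamma$ are continuous. By \eqref{dpsi},
$\Gamma$ has left derivative $\gamma(s,\theta_{s-})$ and right derivative
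$\gamma(s,\theta_s)$ at each $s\in(0,T)$.

\emph{Step 1: $\gamma$ is Lipschitz in $s$, uniformly in $z$.} For the term
with $g'$, this follows from It\^o's formula. Let $s<t$ and
$\Delta=\kappa(Z_t-z)-\kappa(Z_s-z)$. By \eqref{dpsi},
$\E|\psi_t-\psi_s|=O(t-s)$. It remains to estimate $\E[\Delta\psi_t]$, which by
\eqref{Psi} equals
\[
\E\big[\E[\Delta\mid\mathcal F_s]\,\Psi_t(Z_s-\theta_t)\big]
+\E\big[\Delta\,\big(\Psi_t(Z_t-\theta_t)-\Psi_t(Z_s-\theta_t)\big)\big].
\]
By \eqref{diff} and the boundedness of $\kappa'$, we have
$|\Psi_t(y)|+|\Psi_t'(y)|\le Ce^{|y|}$ uniformly in $t$. The first term is
$O(t-s)$ by It\^o's formula for $\kappa(Z-z)$. The second is $O(t-s)$ by
H\"older's inequality, since $\E|Z_t-Z_s|^4=O((t-s)^2)$. Let $L$ denote the
resulting Lipschitz constant.

\emph{Step 2: for $s\in\Sigma$ and $z\in[0,\theta_s]$,}
\begin{equation}\label{legendre}
\gamma(s,z)+\partial_z\gamma(s,z)\ge\beta m_s .
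\end{equation}
Put $X'=X_s+\theta_s-z\ge X_s$. Since $g'-g''=e^x(\kappa+\kappa')$, the
left-hand side equals
\[
\E[\kappa(X')e^{X'}]+\E[\kappa(X')\Psi_s(X_s)]
+\E\big[\kappa'(X')\big(e^{X'}-\Psi_s(X_s)\big)\big].
\]
The first term is at least $\beta m_s$. The third is nonnegative because
$\kappa'\ge0$ and $\Psi_s(y)\le e^y$. By \eqref{Psi} and \eqref{mono}, the
function $e^{-y}\Psi_s(y)$ is nondecreasing. Chebyshev's inequality under the
probability $m_s^{-1}e^{X_s}dP$ then shows that the second term is at least
$\E[\kappa(X')e^{X_s}]\,\Gamma_s/m_s>0$.

\emph{Step 3.} Each $s\in\Sigma$ is an interior maximum point of $\Gamma$, so
$\gamma(s,\theta_{s-})\ge0\ge\gamma(s,\theta_s)$. By \eqref{legendre},
$e^z\gamma(s,z)$ is strictly increasing on $[0,\theta_s]$. It follows that
\[
\theta_{s-}=\theta_s,\qquad\gamma(s,\theta_s)=0,\qquad
\partial_z\gamma(s,\theta_s)\ge2a,
\]
where $2a:=\beta\inf_{t\le T}m_t>0$. In particular, $t\mapsto\theta_t$ is
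continuous on $(0,T)$. Being monotone and bounded, it is uniformly continuous
there. Since $\partial_z\gamma$ is also uniformly continuous, there is a
$\delta>0$ such that, for $s,t\in\Sigma$ with $0\le t-s\le\delta$,
\[
0=\gamma(t,\theta_t)-\gamma(s,\theta_s)\ge a(\theta_t-\theta_s)-L(t-s).
\]
Apply this to the first and last points of $\Sigma$ in any compact interval
$I\subset(0,T)$ of length at most $\delta$ that meets $\Sigma$. We obtain
$\theta(I)\le(L/a)|I|$. Hence $\theta$ has a density bounded by $L/a$ on
$(0,T)$. \qed

\subsubsection{Proof of Theorem \ref{th2}}

Fix $r>0$, let $\xi$ have law $\pi_r$, and let $\theta(dt)=r\,dt$. Then $X$ is
stationary, $m_t=p(r)$, and $G(t,s)$ has the form $G_r(t-s)$. By
Lemma~\ref{lem_kernel}, $G_r(t)\le e^{-\beta(t-s)}G_r(s)$ for $s\le t$. Put
$\Lambda(r)=\int_0^\infty G_r(t)\,dt\in[1/\bar\beta,1/\beta]$. Apply
\eqref{tangent} to another constant speed $\tilde r$ and let $t\to\infty$. By
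Lemma~\ref{lem_forget},
\[
\log p(\tilde r)\le\log p(r)-\Lambda(r)(\tilde r-r).
\]
Hence $p$ is log-concave, and $\Lambda=-p'/p$ is continuous and nondecreasing.
The derivative of $rp(r)$ is
\[
\lambda(r)=p(r)\big(1-r\Lambda(r)\big).
\]
It has a unique zero $\rho^*$, is positive and strictly decreasing on
$(0,\rho^*)$, and is negative beyond $\rho^*$. This proves the first assertion.

Now take $r=\min\{\rho,\rho^*\}$, so that $\lambda(r)\ge0$ and
$\lambda(r)(\rho-r)=0$. For the strategy $\theta$ above,
\[
\Gamma_s=\lambda(r)+rp(r)\int_T^\infty G_r(t-s)\,dt .
\]
Let $\tilde\theta\in\mathcal A_T(\rho T)$ and let $\chi$ be given by
Proposition~\ref{prop}. By \eqref{p3}, $\lambda(r)\int\chi\,dv\le0$. Since
$k\chi\le1$, Lemma~\ref{lem_mp} applied to $-\chi$ gives $I_\chi(U,\cdot)\le1$.
For $t>T$, the function $f(v)=G_r(t-\tau(v))/G_r(T-\tau(v))$ is nonincreasing,
by \eqref{ratio} on the horizon $t$. Thus \eqref{abel} gives
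\[
\int_0^UG_r(t-\tau(v))\chi(v)\,dv\le f(0)\le e^{-\beta(t-T)} .
\]
By \eqref{p2}, we conclude that for the initial law $\pi_r$,
\[
Trp(r)=J(\theta)\le V_T(\rho T)\le Trp(r)+rp(r)/\beta .
\]
Lemma~\ref{lem_forget} extends this, up to $O(1)$, to the other initial laws.

For the last assertion, let $R(x)=\max_{0\le y\le x}yp(y)$, fix $a\in(0,1)$,
and write $V^0$ for the value under the initial law $\pi_0$. By \eqref{diff},
deleting the sales made in $[0,aT]$ raises all later prices.
Lemma~\ref{lem_forget} and the stationarity of $\pi_0$ therefore give
\[
J(\theta^*)\le V^0_{aT}(\theta^*_{aT})
+V^0_{(1-a)T}(\rho T-\theta^*_{aT})+O(1).
\]
Let $r_1$ be a limit point of $\theta^*_{aT}/(aT)$ as $T\to\infty$, and define
$r_2$ by $ar_1+(1-a)r_2=\rho$. The value is monotone in the holdings and $R$ is
continuous, so the formula just proved yields
$R(\rho)\le aR(r_1)+(1-a)R(r_2)$. The function $R$ is concave and
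differentiable, and for $\rho\le\rho^*$ it lies strictly below its tangent at
$\rho$ on $[0,\rho)$. Hence $r_1=r_2=\rho$. Thus $\theta^*_{aT}/T\to a\rho$ for
each $a\in(0,1)$. By monotonicity, the convergence is uniform on $[0,1]$. \qed

\subsubsection{Proof of Theorem \ref{th3}}

The constant speed $r$ earns $Trp(r)$ from the initial law $\pi_r$, so the
lower bound follows from Lemma~\ref{lem_forget}. For the upper bound,
Lemmas~\ref{lem_basic} and~\ref{lem_forget} allow us to assume that $\xi=0$ and
that $\theta\in\mathcal A_T(\rho T)$ has a bounded density.

Let $m_t^{(r)}$ be the expected price under the constant speed $r$. By
Lemma~\ref{lem_forget}, $m^{(0)}$ is bounded. By \eqref{diff},
$m_t^{(r)}\le m_t^{(0)}e^{-2ar}$ for $t\ge1$, where
$2a=(1-e^{-\bar\beta})/\bar\beta$. By \eqref{var},
$\int|x|\,\pi_r(dx)\le C(1+r)$. Integrating \eqref{forget} with $x=0$ against
$\pi_r(dx')$, we obtain
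\begin{equation}\label{const}
m^{(r)}_t\le p(r)+Ce^{-\beta t-ar},\qquad t\ge1,\ r\ge0 .
\end{equation}

For $t\in(0,T]$, consider the slowest average speed over a period ending at
$t$:
\[
\underline r(t)=\inf_{0\le s<t}\frac{\theta_t-\theta_s}{t-s}.
\]
Fix $t$ and let $r=\underline r(t)$. The signed measure $\theta(ds)-r\,ds$
gives nonnegative mass to every interval $[s,t]$. In \eqref{diff}, the weight
$\tilde K_{s,t}$ is positive and nondecreasing in $s$, so its integral against
this measure is nonnegative. Hence
\begin{equation}\label{slow}
m_t\le m_t^{(\underline r(t))}.
\end{equation}

Next we use F.~Riesz's rising sun argument. Fix $r>0$ and $S\le T$, and put
$\Phi(t)=\theta_t-rt$. The set $\{t\in(0,S]:\underline r(t)<r\}$ is the
relatively open set on which $\Phi$ lies strictly below its running maximum. If
$t_1<t_2$ are the endpoints of one of its components, then
$\Phi(t_2)\le\Phi(t_1)$, that is, $\theta_{t_2}-\theta_{t_1}\le r(t_2-t_1)$.
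Summing over the components gives
\[
\theta(\{t\le S:\underline r(t)<r\})\le\min\{rS,\rho T\}.
\]
By Lemma~\ref{lem_forget}, $p$ decreases to $0$. Therefore
\[
\int_0^Tp(\underline r(t))\,\theta(dt)
\le T\int_0^\infty\min\{r,\rho\}\,(-p'(r))\,dr=T\int_0^\rho p(r)\,dr ,
\]
and in the same way $\int_0^Se^{-a\underline r(t)}\theta(dt)\le S/a$. We use
\eqref{cash} on $[0,1]$, and \eqref{const}--\eqref{slow} on the intervals
$[j,j+1]$, $j\ge1$. This gives
\[
J(\theta)=\int_0^Tm_t\,\theta(dt)\le1+\bar g+T\int_0^\rho p(r)\,dr
+\frac Ca\sum_{j\ge1}(j+1)e^{-\beta j},
\]
which is the upper bound. \qed

\subsubsection{Proof of Theorem \ref{th4}}

Let $y(t)=\int_t^\infty H(v)\,dv$, and define $\hat b$ on $(0,y(0)]$ by
$\hat b(y(t))=-H(t)$. Then
\begin{equation}\label{flow}
\dot y(t)=\hat b(y(t)),\qquad \hat b'(y(t))=-h(t),\qquad\hat b(y(0))=-1 .
\end{equation}
The function $\hat b$ is affine near both ends of its domain, and we extend it
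affinely to $\mathbb R$. Set
\[
b_n(x)=n\,\hat b\Big(\frac{x+x_n}n\Big),\qquad\sigma_n^2=2n,
\]
where the shift $x_n$ is chosen so that $p(0)=1$. Condition [R] holds with the
stated constants.

Let $X^0$ be the stationary log-price without sales, and let $\Delta=X^0-X$.
By \eqref{diff},
\[
\Delta_t=\int_{[0,t]}\tilde K_{s,t}\,\theta(ds)\in[0,A'],\qquad
A'=\frac A{1-e^{-\beta}} .
\]
The number $\bar\Delta_t=\int_{[0,t]}H(t-s)\,\theta(ds)$ lies in the same
interval. Fix $t$ and define a probability by $d\hat P=e^{X^0_t}dP$. Then
$m_t=\hat\E[e^{-\Delta_t}]$. So it suffices to show that
$\hat\E|\Delta_t-\bar\Delta_t|\to0$ uniformly in $t$ and $\theta$.

Put $\hat Y_v=(X^0_{t-v}+x_n)/n$ for $0\le v\le t$. The stationary
one-dimensional diffusion $X^0$ is reversible, and the density $e^{X_t^0}$ is a
function of $\hat Y_0$ alone. Under $\hat P$, the process $\hat Y$ is therefore
a weak solution of
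\[
d\hat Y_v=\hat b(\hat Y_v)\,dv+\sqrt{2/n}\,d\hat B_v ,
\]
with initial density proportional to $\exp(n\int_0^z(\hat b(x)+1)\,dx)$ at $z$.
By \eqref{var}, applied with drift $\hat b$, $D=1/n$ and $r=-1$, we have
$\hat\E|\hat Y_0-y(0)|^2\le1/(n\beta)$. By \eqref{flow} and Gronwall's
inequality, for each $S>0$,
\[
\hat\E\sup_{v\le\min\{S,t\}}|\hat Y_v-y(v)|\le C_Sn^{-1/2},
\]
with $C_S$ independent of $t$ and $n$. The definition of $\tilde\kappa$ and
\eqref{flow} give
\[
|\tilde\kappa_{t-v}-h(v)|\le\|\hat b''\|_\infty\big(|\hat Y_v-y(v)|+A'/n\big).
\]
These two estimates control $\tilde K_{s,t}-H(t-s)$ for $t-s\le S$. The sales
made before $t-S$ contribute at most $A'e^{-\beta S}$ to each of $\Delta_t$ and
$\bar\Delta_t$. Hence
\[
\hat\E|\Delta_t-\bar\Delta_t|\le C_{S,A}\,n^{-1/2}+A'e^{-\beta S}.
\]
Let $n\to\infty$ and then $S\to\infty$. \qed

\subsubsection{Proof of Theorem \ref{th5}}

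For small $\delta>0$, choose $H\in\mathcal H$ such that $H\ge1-\delta$ on
$[0,1-\delta]$ and $H(t)\le\delta e^{-t}$ for $t\ge1$. It suffices to take $h$
small on $[0,1-\delta]$ and equal to a large constant from $1-\delta/2$ on.
Then
\[
(1-\delta)^2\le\Lambda:=\int_0^\infty H(t)\,dt\le1+\delta,\qquad
\sum_{j\ge1}H(j)\le\delta .
\]
Take the models of Theorem~\ref{th4}, with initial law $\pi_0$. Let
$J_H(\theta)$ be the proceeds \eqref{value} computed with
$\exp(-\int_{[0,t]}H(t-s)\,\theta(ds))$ in place of $m_t$. By
Theorem~\ref{th4}, $J(\theta)=(1+o(1))J_H(\theta)$ as $n\to\infty$. This is
uniform in the horizon and over strategies with a fixed bound on the sales per
unit interval. If blocks of size $a$ are sold at consecutive integer times,
each contributes at least
\begin{equation}\label{pulse}
e^{-a\delta}(1-e^{-a})
\end{equation}
to $J_H$.

(i) By Theorem~\ref{th4} and Lemma~\ref{lem_forget}, the demand curves satisfy
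$p_n(r)\to e^{-\Lambda r}$ locally uniformly and
$p_n(r)\le e^{-r/\bar\beta}$. Hence the convergence also holds in
$L^1(0,\infty)$, and $\sup_rrp_n(r)\to1/(e\Lambda)$. Fix $A$ with
$e^{-A}\le\varepsilon/2$, and sell blocks of size $a=\min\{\rho,A\}$ at times
$1,\dots,\lfloor T\rfloor$. This strategy belongs to $\mathcal A_T(\rho T)$.
Choose $\delta$ small and then $n$ large, independently of $\rho$. The bound on
$rp(r)$ and the last inequality follow from the convergence of $p_n$. The first
inequality follows from \eqref{pulse}, and the middle one from
Theorem~\ref{th3}. By Lemma~\ref{lem_forget}, the conclusion does not depend on
the initial law.

(ii) Let $\delta\le\varepsilon/N$ and let $\theta$ be optimal, so that
$\theta_N=\varphi$ by Lemma~\ref{lem_basic}. For
$t\in[j+\varepsilon,j+1-\varepsilon]$, divide $[0,t]$ into $j+1$ intervals of
equal length and $(t,N]$ into $N-j$ intervals of equal length. All these
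lengths are at most $1-\delta$. Let $z_0,\dots,z_N$ be the amounts sold in the
intervals. After $z$ shares have been sold within one interval, the price in
$J_H$ is at most $e^{-(1-\delta)z}$. Thus
\[
J_H(\theta)\le\frac1{1-\delta}\sum_{i=0}^N(1-e^{-z_i}).
\]
Compare $\theta$ with equal blocks at times $0,1,\dots,N$. By optimality and
\eqref{pulse},
\[
\sum_{i=0}^N(1-e^{-z_i})\ge(1-o(1))(1-\delta)e^{-\varphi\delta}
(N+1)\big(1-e^{-\varphi/(N+1)}\big),
\]
where the $o(1)$ term does not depend on $\theta$ or $t$. On the compact
simplex $\{z_i\ge0,\ \sum_iz_i=\varphi\}$, the left-hand side is continuous and
has its unique maximum at the barycenter. For small $\delta$ and then large
$n$, every $z_i$ is therefore within $\varepsilon/N$ of $\varphi/(N+1)$. Since
$\theta_t=z_0+\dots+z_j$, the assertion follows. \qed

\end{document}
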